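# Social Learning with Dependent Data: A Sharp Sensitivity Threshold for Attaining the Centralized Error Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-Bayesian local updates are known to give a network the error exponent of the centralized posterior when the data are independent across agents or duplicated within clusters. We treat arbitrary dependence across agents, for finite-alphabet data that are i.i.d. over time, with a support common to all hypotheses, and for any known strongly connected network. Each agent stores only its belief and pools geometrically, but its update may be nonlinear and time-varying. Let $1+\varepsilon_i$, with $\varepsilon_i$ nonincreasing, bound the Lipschitz constant of the update in the log-belief at time $i$. Bayes' rule has $\varepsilon_i=0$. If $i\varepsilon_i/\log i\to\infty$, we construct updates that attain the centralized Bayesian exponent when the joint law is known, and the centralized minimax exponent when it is only known to lie in a given set. This condition is sharp. If it fails, and the log-likelihood ratio of a hardest pair of hypotheses is not a sum of local terms, then no rule with subpolynomial steps attains the Bayesian exponent with exponentially confident beliefs. For known joint laws, we also give periodic, noise-tolerant rules that come arbitrarily close to the Bayesian exponent, even with continuous data or arithmetic pooling.**

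***Index Terms*—Social learning, Non-Bayesian update, Dependent data, Error exponent, Zero-rate hypothesis testing.**

## I. Introduction and Related Work

A network of $N$ agents wants to identify a hypothesis $\theta$ in a set $\Theta$ of size $M\ge2$. At time $i$, agent $k$ observes $\boldsymbol\xi_{k,i}$ (bold symbols are random) and revises its belief $\boldsymbol\mu_{k,i-1}$ into an intermediate belief $\boldsymbol\psi_{k,i}$. It then pools the intermediate beliefs of its neighbors [2]–[4]:

$$\boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^N\boldsymbol\psi_{\ell,i}^{a_{\ell k}}(\theta),\tag{1}$$

where $A=[a_{\ell k}]$ is left stochastic. Traditionally the revision is Bayes' rule with the marginal likelihood $L_k$. Bordignon, Kayaalp, Matta, and Sayed [1] replaced it with the NB² update

$$\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}(\theta)L_k^{\gamma_k}(\boldsymbol\xi_{k,i}|\theta).\tag{2}$$

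Suitable powers $\gamma_k$ recover the centralized error exponent at two extremes: independent agents, and independent clusters of agents with identical data. This raises the question studied here. *Can a change in the local update alone recover the centralized exponent under every form of dependence, and how far from Bayes' rule must the update be?*

The optimality results known to us all concern joint log-likelihood ratios that are sums of local terms. This is so in [1], in the analysis of correlated Gaussian data with a common covariance in [5], and in the exact asymptotics for independent data in [6], [7]. The restriction has a reason. An update that adds a fixed local score to the log-belief conveys, to first order, only the empirical *marginal* distributions. Tests based on these are limited by the zero-rate exponent of Han and Kobayashi [8], which Watanabe [9] attained with a sum of local scores. That exponent can vanish even when the centralized problem is easy.

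We keep (1) and allow $\boldsymbol\psi_{k,i}$ to be any function of $\boldsymbol\mu_{k,i-1}$, $\boldsymbol\xi_{k,i}$, and $i$. The deciding quantity is the *sensitivity* of the update, namely its Lipschitz constant in the log-belief. Rule (2) has sensitivity 1. Under the assumptions of Section II, and for sensitivity at most $1+\varepsilon_i$ with $\varepsilon_i$ nonincreasing, we obtain the following.

First, if $i\varepsilon_i/\log i\to\infty$, every agent can track any continuous function of the empirical *joint* distribution. It can therefore attain the centralized exponent, whether the joint law is known or uncertain (Theorem 1).

Second, the scale $(\log i)/i$ is exact. Below it, rules with subpolynomial steps cannot exceed the zero-rate exponent with exponentially confident beliefs, however nonlinear they are. At that scale they still lose a fixed fraction of the gap (Theorem 2 and Corollary 1).

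Third, for two hypotheses with known joint laws, updates that are increasing in the prior are strictly suboptimal unless the likelihood ratio is coordinatewise monotone (Theorem 3). In general, an optimal update must both stretch and fold the space of beliefs.

Fourth, for known joint laws, an arbitrarily small loss in exponent buys a periodic rule that tolerates small bounded errors, accepts continuous data, and also works with arithmetic pooling (Theorem 4).

Our updates carry data symbols in small displacements of the belief. The idea that an announced belief can reveal private data goes back to [10], and coding so that a function can be decoded from a linear superposition is the theme of [11], [12]. The difficulty here is to decode at almost every step, with no memory besides the belief, using maps that barely expand distances.

## II. Assumptions

**Assumption 1 (Network).** *The matrix $A$ is primitive and is known when the updates are designed. The initial beliefs are uniform.* □

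Primitivity holds for a strongly connected network with a self-loop. There is then a positive vector $v$ with $Av=v$ and $\sum_kv_k=1$, and $[A^t]_{\ell k}\to v_\ell$ geometrically fast.

**Assumption 2 (Data).** *Each $\boldsymbol\xi_{k,i}$ lies in $\{1,\dots,J\}$. Under hypothesis $\theta$, the vectors $\boldsymbol\xi_i=(\boldsymbol\xi_{1,i},\dots,\boldsymbol\xi_{N,i})$ are i.i.d. with some probability mass function (pmf) from a known nonempty set $\mathcal P_\theta$. All these pmfs have the same support $\mathcal S$.* □

Singletons $\mathcal P_\theta=\{P_\theta\}$ describe known joint laws. Taking all positive pmfs with marginals $L_k(\cdot|\theta)$ describes agents that know nothing about the dependence. We write $\chi=J^N$, and $\widehat{\boldsymbol P}_i$ for the empirical pmf of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_i$.

We represent a belief by its centered logarithm,

$$\boldsymbol x_{k,i}(\theta)=\log\boldsymbol\mu_{k,i}(\theta)-\frac1M\sum_{\theta'}\log\boldsymbol\mu_{k,i}(\theta').$$

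These vectors form a Euclidean space, which we identify isometrically with $\mathbb R^d$, $d=M-1$. Its norm is $|\cdot|$.

**Assumption 3 (Memoryless Updates).** *There are deterministic maps $F_{k,i}$, together called a* rule, *such that*

$$\boldsymbol y_{k,i}=F_{k,i}(\boldsymbol x_{k,i-1},\boldsymbol\xi_{k,i}),\qquad \boldsymbol x_{k,i}=\sum_{\ell=1}^Na_{\ell k}\boldsymbol y_{\ell,i}.\tag{3}$$

□

The second relation is (1). The *sensitivity* and the *step* of a rule are

$$K_i=\sup_{k,\xi,x\ne x'}\frac{|F_{k,i}(x,\xi)-F_{k,i}(x',\xi)|}{|x-x'|},\qquad B_i=\sup_{k,\xi,x}|F_{k,i}(x,\xi)-x|.$$

The updates (2) are translations, so they have $K_i=1$ and bounded steps. We call a rule *smooth* if each map is infinitely differentiable in $x$.

## III. Performance Analysis

For a true hypothesis $\theta_0$, a law $P\in\mathcal P_{\theta_0}$, and a margin $\delta\ge0$, define

$$p_{k,i}(\delta)=\mathbb P\big[\boldsymbol\mu_{k,i}(\theta)\ge e^{-\delta i}\boldsymbol\mu_{k,i}(\theta_0)\text{ for some }\theta\ne\theta_0\big],$$

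$$\mathscr E(\delta)=\inf_{k,\theta_0,P}\ \liminf_{i\to\infty}-\frac{\log p_{k,i}(\delta)}{i},\qquad \mathscr E_+=\lim_{\delta\downarrow0}\mathscr E(\delta).$$

Thus $\mathscr E(0)$ is the usual worst-case error exponent. The exponent $\mathscr E_+$ also asks that the beliefs be exponentially confident, at some arbitrarily small rate. The two coincide for NB² with independent data, because its rate function is continuous at zero.

A margin is needed for sensitivity to mean anything. Multiplying $\boldsymbol x_{k,i}$ by a rapidly decreasing sequence turns any Lipschitz rule into a contraction with the same decisions, whose beliefs tend to the uniform one.

The Chernoff information is $C(P,P')=-\min_{0\le s\le1}\log\sum_\xi P^{1-s}(\xi)P'^s(\xi)$. We use three standard facts [13, Ch. 11], where $D$ is the Kullback–Leibler divergence.

* We have $C(P,P')=\min_Q\max\{D(Q\|P),D(Q\|P')\}$. The minimum is attained at $Q_\star\propto P^{1-s}P'^s$ for some $s\in(0,1)$, where the two divergences are equal.
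* No test between $P$ and $P'$ has both error exponents larger than $C(P,P')$.
* Under $P$, the event $D(\widehat{\boldsymbol P}_i\|P)\ge u$ has probability at most $(i+1)^\chi e^{-iu}$.

By the second fact, every strategy, centralized or not, satisfies

$$\mathscr E_+\le\mathscr E(0)\le\mathscr E^\star\triangleq\min_{\theta\ne\theta'}\ \inf_{P\in\mathcal P_\theta,\,P'\in\mathcal P_{\theta'}}C(P,P').\tag{4}$$

For known joint laws, $\mathscr E^\star$ is the exponent of the centralized posterior.

### A. Attaining the Centralized Exponent

**Theorem 1 (Arbitrary Dependence).** *Consider Assumptions 1–3. Let $\varepsilon_i\in(0,1]$ be nonincreasing, with $i\varepsilon_i/\log i\to\infty$. For every continuous map $\Phi$ from the pmfs on $\mathcal S$ to $\mathbb R^d$, there is a smooth rule with $K_i\le1+\varepsilon_i$ and $B_i=O(\log i)$ such that*

$$\boldsymbol x_{k,i}=i\,\Phi(\widehat{\boldsymbol P}_i)+o(i),\tag{5}$$

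*uniformly over agents and data sequences in $\mathcal S$. One such rule satisfies $\mathscr E_+=\mathscr E(0)=\mathscr E^\star$. For known joint laws, its log-belief ratios equal those of the centralized posterior up to $o(i)$.*

The rule works in blocks. Removing a displacement from a log-belief requires no expansion, and neither does copying it to a much smaller scale. So the agents pass symbols to smaller and smaller scales, and count them at the smallest one. The counts of $R$ samples take only polynomially many values. Hence $O(\varepsilon^{-1}\log R)$ steps of slow expansion bring each bit of the result back to unit scale.

The next lemma makes this precise. The constants $c_0,c_1>0$ depend only on $A$, $J$, and $M$.

**Lemma 1 (One Block).** *Let $R\ge2$ and $G\ge1$ be integers, and let $\varepsilon,b\in(0,1]$. Let $g(z,\tau)\in\{-G,\dots,G\}^d$ be any function of $z\in\mathbb Z^d$ and of the count vector $\tau$ of $R$ joint samples. There is a sequence of $T$ smooth updates, with sensitivity at most $1+\varepsilon$, steps at most $b\sqrt d$, and*

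$$0\le T-R\le c_0G\left(\frac{G+\log\frac{R}{\varepsilon b}}{\varepsilon}+\frac1b\right),\tag{6}$$

*that has the following properties.*

*(a) If all agents start at $z\in\mathbb Z^d$ and the first $R$ samples have counts $\tau$, then all agents end at $z+g(z,\tau)$. They stay within distance $|g(z,\tau)|+\sqrt d$ of $z$ throughout.*

*(b) Put $\omega=\varepsilon bR^{-\chi-2}$. Suppose the starting points and the outcomes of pooling are perturbed by at most $\nu=c_1\varepsilon5^{-2G}\omega R^{-\chi}/T$. Then the distance bound still holds, the last vectors $y_k$ equal $z+g(z,\tau)$, and $|y_k-y_\ell|\le\omega$ at every step.*

*(c) If $g$ does not depend on $z$, the updates commute with translations by $\mathbb Z^d$.*

*Proof:* We repeatedly use the following interpolation. Take disjoint closed intervals, called *windows*, and assign a displacement to each. Let the arrangement have period 1, with finitely many windows per period. Suppose that whenever a window is followed by another after a gap $\gamma$,

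$$-2\gamma\le\text{change in displacement}\le\varepsilon\gamma.\tag{7}$$

Interpolating the displacement linearly gives a map of $\mathbb R$ with slopes in $[-1,1+\varepsilon]$. It is a translation on each window, and its largest displacement occurs on a window.

Let $a$ be the smallest positive entry of $A$, and choose $W\ge1$ such that $A^W$ is entrywise positive. Define

$$\omega_s=\omega\Big(1+\frac{9J}a\Big)^{-s},\qquad U=\frac{a\,\omega_{NW}}9,\qquad H=(R+1)^\chi,$$

$$\sigma=\frac{v_1U}{2H},\qquad\rho_j=\frac{\varepsilon\sigma5^{-j}}{2\sqrt d},\qquad r=\frac{\rho_{2G}}{16}.$$

Then $\log(1/r)=O(G+\log\frac R{\varepsilon b})$, and

$$J\sum_{s'>s}\omega_{s'}\le\frac{a\,\omega_s}9\qquad(s\ge0).\tag{8}$$

Number the joint symbols by $\operatorname{ind}(\xi)\in\{0,\dots,\chi-1\}$. The integer $\langle\tau\rangle=\sum_\xi\tau(\xi)(R+1)^{\operatorname{ind}(\xi)}$ is smaller than $H$ and determines $\tau$. Let $e_1$ be the first basis vector of $\mathbb R^d$.

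*Stage 1: counting ($R+W$ steps).* For each agent $j$, fix a walk $j=k_{j,0},k_{j,1},\dots,k_{j,W}=1$ along positive entries of $A$. For $0\le m<W$, agent $k_{j,m}$ *owns* the slot $s=Nm+j$. At step $t$, the content of this slot is $\xi_{j,t-m}$ if $1\le t-m\le R$, and 0 otherwise.

Each agent sends $z$ plus a multiple of $e_1$. The multiple is an accumulator plus the sum, over the slots it owns, of $\omega_s$ times the content. After pooling, agent $k$ is at $z+(u_k+\zeta)e_1$, where $u_k$ is the pooled accumulator and

$$\zeta=\sum_sa_{\operatorname{owner}(s),k}\,\omega_s\operatorname{content}(s).$$

Call a slot *audible* to $k$ if its coefficient here is positive. Each tuple of contents in $\{0,\dots,J\}$ for the audible slots defines a window $[\zeta-U,\zeta+U]$ modulo 1. On this window, agent $k$ changes its first coordinate as follows.

* It subtracts $\zeta$.
* For each slot $s+N$ that it owns, with $s\ge1$, it adds $\omega_{s+N}$ times the content of slot $s$, which is audible. If $t\le R$, it also adds $\omega_k\xi_{k,t}$.
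* If $k=1$ and the last $N$ slots hold a joint symbol $\xi$ with no zero entry, it adds $\sigma(R+1)^{\operatorname{ind}(\xi)}/v_1$ to its accumulator.

The factor $1/v_1$ is the Perron correction of [1]. The accumulators start at zero, and their increments total at most $\sigma H/v_1=U/2$. So $u_k\in[0,U/2]$, and each agent lies in the correct window.

We check (7) for a fixed observation $\xi_{k,t}$. If two tuples first differ at slot $s$, then (8) gives $|\zeta-\zeta'|\ge8a\omega_s/9$. Their forwarded contents differ only in slots beyond $s$. Hence the amounts added differ by at most

$$a\omega_s/9+U/2\le|\zeta-\zeta'|/4.$$

Also $2U\le|\zeta-\zeta'|/4$, so the windows are disjoint. Between consecutive windows of one period, the gap is at least $\frac34|\zeta-\zeta'|$, and the displacement decreases by between $\frac34|\zeta-\zeta'|$ and $\frac54|\zeta-\zeta'|$. This satisfies (7).

The gap between periods is at least $1/2$. All displacements have magnitude at most $\omega/4\le\varepsilon/4$, so (7) holds there too.

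*Stage 2: agreement.* All slots are now empty. Pooling preserves $\sum_kv_ku_k$, so this sum equals $\sigma\langle\tau\rangle$. After $O(\log(1/r))$ identity updates, every agent is within $r$ of $z+\sigma\langle\tau\rangle e_1$.

From now on we describe the motion of this common *nominal* point. In Stages 3 and 4, each update is a translation on the ball of radius $4r$ around it, so the agents' largest deviation from it does not grow.

*Stage 3: rewriting (two steps).* Choose $\beta_1,\dots,\beta_{2G}\in\{\pm1\}^d$ with $\frac12\sum_j\beta_j=g(z,\tau)$. In each coordinate, list the cancelling pairs $+1,-1$ first. Put $w(z,\tau)=\sum_{j=1}^{2G}\rho_j\beta_j$, so that $|w|\le\varepsilon\sigma/8$.

The points $z+\sigma\langle\tau\rangle e_1$ are at least $\sigma$ apart. Around each, add $w(z,\tau)$ times a radial function that equals 1 up to radius $\sigma/4$ and falls linearly to 0 at radius $\sigma/2$. The resulting displacement is $\varepsilon/2$-Lipschitz, so the sensitivity is at most $1+\varepsilon$.

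Next, in the first coordinate, take windows of radius $\sigma/4$ around $\sigma n$, for $0\le n<H$, with displacement $-\sigma n$. Within a period the gaps are $\sigma/2$ and the changes are $-\sigma$. Between periods the gap is at least $1/2$, and the change lies between 0 and $\sigma H\le\varepsilon/2$. So (7) holds, and the nominal point becomes $z+w(z,\tau)$.

*Stage 4: expansion.* For $j=1,\dots,2G$ in turn, we raise $p$ from $\rho_j$ to $1/2$ in the nominal point

$$z+\frac12\sum_{j'<j}\beta_{j'}+p\,\beta_j+\sum_{j'>j}\rho_{j'}\beta_{j'}.$$

Each coordinate of the last sum has magnitude at most $\rho_j/4-4r$. In every coordinate, use windows of radius $\rho_j/4$ around the points of $\mathbb Z+\frac{j-1}2\pm p$, with displacements $\pm\Delta$. This replaces $p$ by $p+\Delta$. Take

$$\Delta=\min\Big\{\frac{\varepsilon p}2,\ b,\ \frac{1-\rho_j}2-p\Big\}$$

until $p=(1-\rho_j)/2$. Finish with $\Delta=\rho_j/2$, which is also at most $\min\{\varepsilon p/2,b\}$.

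Across the gaps of length $2p-\rho_j/2\ge p$, the displacement rises by $2\Delta\le\varepsilon p$. Across the other gaps, of length $1-2p-\rho_j/2\ge\frac12-p\ge\Delta$, it falls by $2\Delta$. So (7) holds. Each $j$ takes $O(\varepsilon^{-1}\log(1/r)+1/b)$ steps, and the nominal point ends at $z+g(z,\tau)$.

*Stage 5: rounding (one step).* In each coordinate, collapse $[n-4r,n+4r]$ to $n$ for every integer $n$, and interpolate linearly. The slopes are at most $1/(1-8r)\le1+\varepsilon$.

Adding the durations gives (6). The ordering of the signs gives the distance bound in (a), and (c) holds by construction.

For (b), choose $c_1$ so that $(T+1)\nu\le r$. Translations and averages do not amplify errors, so the perturbations add at most $r$ to any deviation. Every agent then stays at distance at least $r$ from the boundary of the region on which its update acts as intended, and Stage 5 removes the error. The vectors $y_k$ differ by at most $\omega/9+U/2+4r\le\omega$.

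Finally, convolve each map with a smooth even probability kernel supported in the ball of radius $r$. This increases neither sensitivity nor step. It changes no value used above, since the map is affine on the ball of radius $r$ around each point visited. ■

*Proof of Theorem 1:* Extend $\Phi$ to nonnegative vectors on $\mathcal S$ by $\Phi(tQ)=t\Phi(Q)$ for $t\ge0$. By homogeneity and uniform continuity, two vectors of size $O(i)$ at distance $o(i)$ have images at distance $o(i)$.

Put $\bar\varepsilon_m=\varepsilon_{2^{m+2}}$, so that $2^m\bar\varepsilon_m/m\to\infty$. Choose nondecreasing powers of two $q_m\to\infty$ such that, for all large $m$,

$$q_m^{4\chi+4}\le\min\{m,\ 2^m\bar\varepsilon_m/m\}.\tag{9}$$

Use identity updates until a large time $2^{m_0}$, and consecutive blocks afterwards. A block that starts at time $t\in[2^m,2^{m+1})$ uses Lemma 1 with all lengths multiplied by $h$. Writing $q=q_m$, its parameters are

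$$R=\frac{2^m}q,\quad h=\frac{2^m}{q^{2\chi+1}},\quad b=\frac{q^2}h,\quad\varepsilon=\bar\varepsilon_m,\quad G=c_2\,q^{2\chi+1},$$

where $c_2$ is a large integer independent of $m$.

By (6) and (9), $T=R+O(R/q)$. For large $m_0$, the block therefore ends before time $2^{m+2}$, which gives $K_i\le1+\varepsilon_i$. Its steps are at most $q^2\sqrt d=O(\log i)$.

To define $g$, we maintain a *record* $\bar\tau$, initially zero. In each block, add the counts $\tau$ to the record and round each entry down to a multiple of $R/q$. The entries are at most $2^{m+2}$, so the new record has at most $(4q^2+1)^\chi$ possible values. Assign distinct points of $2h\mathbb Z^d$ to these values greedily, so that the point assigned to $\bar\tau$ is within $O(hq^{2\chi})=O(R)$ of $\Phi(\bar\tau)$. The initial record is assigned the origin.

The next block's value of $h$ is a power of two not exceeding $2h$, so these points also belong to its lattice. We maintain the invariant that, between blocks, all agents sit at the point assigned to the current record. That point determines the record. Hence the displacement to the next point is a function of the starting point and of $\tau$. Both points have norm $O(2^m)$, so the displacement has the form $hg$ with $g\in\{-G,\dots,G\}^d$. Set $g=0$ for arguments that never occur. Lemma 1(a) preserves the invariant.

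Each block loses $O(R/q)$ counts through rounding and unused samples, which is a vanishing fraction of its length. The record at time $t$ therefore differs from $t\widehat{\boldsymbol P}_t$ by $o(t)$. The block lengths and the assignment errors are also $o(t)$. Thus, for any time $i$ in a block, both endpoints of the block are within $o(i)$ of $i\Phi(\widehat{\boldsymbol P}_i)$. In particular $h|g|=o(i)$, and the distance bound in Lemma 1(a) gives (5).

For the error exponent, let $\Phi$ be the centered version of

$$\Phi_\theta(Q)=\sup_{P\in\mathcal P_\theta}\sum_{\xi\in\mathcal S}Q(\xi)\log P(\xi).$$

Each $\Phi_\theta$ is finite, convex, and lower semicontinuous on a simplex, hence continuous [14, Thm. 10.2]. For singletons, $i\Phi_\theta(\widehat{\boldsymbol P}_i)$ is the joint log-likelihood, which proves the last claim of the theorem.

By (5), an error with margin $\delta$ under $P\in\mathcal P_{\theta_0}$ implies that, for some $\theta\ne\theta_0$,

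$$\inf_{P'\in\mathcal P_\theta}D(\widehat{\boldsymbol P}_i\|P')\le D(\widehat{\boldsymbol P}_i\|P)+\delta+o(1).$$

The larger of the two divergence terms is at least $\mathscr E^\star$. Hence $D(\widehat{\boldsymbol P}_i\|P)\ge\mathscr E^\star-\delta-o(1)$, and the third standard fact gives $\mathscr E(\delta)\ge\mathscr E^\star-\delta$. Together with (4), this completes the proof. ■

### B. The Threshold Is Sharp

Let $Q_k$ denote the $k$th marginal of a pmf $Q$ on $\mathcal S$. The zero-rate exponent [8], [9], with the two errors weighted equally, is

$$Z(P,P')=\min_{Q,Q':\ Q_k=Q'_k\ \forall k}\max\{D(Q\|P),D(Q'\|P')\}.\tag{10}$$

Taking $Q=Q'$ shows that $Z\le C$.

**Theorem 2 (Insufficient Sensitivity).** *Consider Assumptions 1–3. Let $\varepsilon_i\ge0$ be nonincreasing, and suppose that*

$$c=\liminf_{i\to\infty}\frac{i\varepsilon_i}{\log i}<\infty.$$

*Every rule with $K_i\le1+\varepsilon_i$ and $B_i\le i^{o(1)}$ satisfies*

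$$\mathscr E_+\le\frac{2c}{1+2c}\,C(P,P')+\frac1{1+2c}\,Z(P,P')\tag{11}$$

*for all $\theta\ne\theta'$, $P\in\mathcal P_\theta$, and $P'\in\mathcal P_{\theta'}$.*

*Proof:* Fix $\alpha\in(\frac{2c}{1+2c},1)$, so that $2c(1/\alpha-1)<1$. Let $m\to\infty$ along a sequence with $m\varepsilon_m/\log m\to c$, and put $n=\lfloor m/\alpha\rfloor$. For some $\eta>0$ and all large $m$ in this sequence,

$$\prod_{i=m+1}^n(1+\varepsilon_i)^2\le e^{2(n-m)\varepsilon_m}\le n^{1-\eta}.\tag{12}$$

Let $Q,Q'$ attain (10). Consider the following two laws for the first $n$ samples:

$$\mathbb Q=Q_\star^{\,m}\times Q^{\,n-m},\qquad\mathbb Q'=Q_\star^{\,m}\times Q'^{\,n-m}.$$

The averaged update $\bar F_{k,i}(x)=\sum_\xi Q_k(\xi)F_{k,i}(x,\xi)$ is $(1+\varepsilon_i)$-Lipschitz. It is unchanged if $Q$ is replaced by $Q'$. Define

$$\bar{\boldsymbol x}_{k,m}=\boldsymbol x_{k,m},\qquad\bar{\boldsymbol x}_{k,i}=\sum_\ell a_{\ell k}\bar F_{\ell,i}(\bar{\boldsymbol x}_{\ell,i-1})\quad(m<i\le n).$$

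Under either law, put $V_i=\sum_kv_k\,\mathbb E|\boldsymbol x_{k,i}-\bar{\boldsymbol x}_{k,i}|^2$. Jensen's inequality and $Av=v$ give

$$V_i\le\sum_\ell v_\ell\,\mathbb E\big|F_{\ell,i}(\boldsymbol x_{\ell,i-1},\boldsymbol\xi_{\ell,i})-\bar F_{\ell,i}(\bar{\boldsymbol x}_{\ell,i-1})\big|^2.$$

Given the past, the first term inside the norm has mean $\bar F_{\ell,i}(\boldsymbol x_{\ell,i-1})$ and total variance at most $B_i^2$. Therefore

$$V_i\le(1+\varepsilon_i)^2V_{i-1}+B_i^2.$$

Since $V_m=0$, (12) yields $V_n\le n^{2-\eta+o(1)}$. So $(\boldsymbol x_{1,n}-\bar{\boldsymbol x}_{1,n})/n\to0$ in probability under both laws.

The event $\mathcal U=\{\bar{\boldsymbol x}_{1,n}(\theta)\le\bar{\boldsymbol x}_{1,n}(\theta')\}$ depends only on the first $m$ samples, so $\mathbb Q(\mathcal U)=\mathbb Q'(\mathcal U)$. Along a subsequence, either $\mathbb Q(\mathcal U)\ge1/2$ or $\mathbb Q'(\mathcal U^c)\ge1/2$. We treat the first case, since the second is symmetric.

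For any $\delta>0$, the event defining $p_{1,n}(\delta)$ under $\theta$ then has $\mathbb Q$-probability at least $1/2-o(1)$. By the law of large numbers,

$$\frac1n\log\frac{d\mathbb Q}{dP^n}\to\alpha C(P,P')+(1-\alpha)D(Q\|P)$$

in $\mathbb Q$-probability. A change of measure gives $\mathscr E(\delta)\le\alpha C+(1-\alpha)Z$. Now let $\alpha$ decrease to $2c/(1+2c)$. ■

Call a function on $\mathcal S$ *additive* if it has the form $\sum_kf_k(\xi_k)$.

**Corollary 1 (Exact Threshold).** *Consider Assumptions 1–3 with known joint laws. Let $\varepsilon_i\in[0,1]$ be nonincreasing, and consider the rules with $K_i\le1+\varepsilon_i$ and $B_i\le i^{o(1)}$.*

*(a) Suppose that $\log(P_{\theta'}/P_\theta)$ is not additive for some pair attaining the minimum in (4). Then one of these rules has $\mathscr E_+=\mathscr E^\star$ if, and only if,*

$$\frac{i\varepsilon_i}{\log i}\to\infty.$$

*(b) If $M=2$ and $i\varepsilon_i/\log i\to0$, the supremum of $\mathscr E_+$ over these rules is $Z(P_1,P_2)$.*

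*Proof:* For (a), Theorems 1 and 2 reduce the claim to showing that $Z(P,P')<C(P,P')$ when $\lambda=\log(P'/P)$ is not additive. Let $\Delta$ be the component of $\lambda$ orthogonal to the additive functions on $\mathcal S$. Then $\Delta$ has zero marginals and $\langle\Delta,\lambda\rangle>0$.

For small $t$, the pmfs $Q_\star-t\Delta$ and $Q_\star+t\Delta$ are feasible in (10). At $t=0$, their divergences from $P$ and $P'$ both equal $C$. The respective derivatives are $-s\langle\Delta,\lambda\rangle$ and $-(1-s)\langle\Delta,\lambda\rangle$. Both are negative, so $Z<C$.

For (b), the upper bound is (11). The lower bound uses a sum of local scores, as in [9]. For $0\le u<Z$, the sets

$$\mathcal K_\theta=\{(Q_k)_k:D(Q\|P_\theta)\le u\},\qquad\theta=1,2,$$

are compact, convex, and disjoint. So there are functions $f_k$ such that $\sum_k\mathbb E_{Q_k}f_k$ is at least 1 on $\mathcal K_1$ and at most $-1$ on $\mathcal K_2$.

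Let agent $k$ add $f_k(\boldsymbol\xi_{k,i})/v_k$ to $\log[\mu(1)/\mu(2)]$. Each agent's log-belief ratio is then $\sum_{t\le i}\sum_kf_k(\boldsymbol\xi_{k,t})+O(1)$. For $\delta<1$ and large $i$, an error under $\theta$ forces $D(\widehat{\boldsymbol P}_i\|P_\theta)>u$. Hence $\mathscr E_+\ge u$. ■

### C. Order-Preserving Updates

The maps in Lemma 1 are not monotone. This is also unavoidable in general. Let $M=2$, and orient the scalar $x$ so that it increases with $\mu(2)$. A rule is *order-preserving* if every $F_{k,i}(\cdot,\xi)$ is nondecreasing. An *ordering* $\pi$ is a choice of a total order on each agent's alphabet. It induces a coordinatewise partial order on $\mathcal S$.

**Theorem 3 (Monotonicity Has a Cost).** *Consider Assumptions 1–3 with $M=2$ and known joint laws. Suppose that there is no ordering for which $\lambda=\log(P_2/P_1)$ is nondecreasing. Then there is $\eta>0$, depending only on $P_1$ and $P_2$, such that every order-preserving rule has $\mathscr E(0)\le\mathscr E^\star-\eta$, whatever its sensitivity and steps.*

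*Proof:* For each $\pi$, choose $\xi\le_\pi\xi'$ with $\lambda(\xi)>\lambda(\xi')$. Obtain $\widetilde P_\pi$ from $P_1$ by moving a small mass from $\xi'$ to $\xi$. Since $Q_\star/P_1\propto e^{s\lambda}$, this gives $D(Q_\star\|\widetilde P_\pi)<\mathscr E^\star$.

Obtain $Q_\pi$ by mixing a small amount of $P_2$ into $Q_\star$. By convexity and continuity, both $D(Q_\pi\|P_2)$ and $D(Q_\pi\|\widetilde P_\pi)$ are below $\mathscr E^\star$. There are finitely many orderings, so all these divergences are at most $\mathscr E^\star-\eta$ for some $\eta>0$.

Let $\boldsymbol\pi_i$ sort each agent's symbols by increasing value of $F_{k,i}(\boldsymbol x_{k,i-1},\cdot)$, breaking ties in a fixed way. Let $\widetilde{\mathbb P}$ and $\mathbb Q$ be the laws under which $\boldsymbol\xi_i$, given the past, has pmf $\widetilde P_{\boldsymbol\pi_i}$ and $Q_{\boldsymbol\pi_i}$, respectively.

Put $\mathcal U=\{\boldsymbol x_{1,n}\ge0\}$. Let $\varphi_i$ be the probability of $\mathcal U$, as a function of the network state at time $i$, when the later samples follow $P_1$. This function is coordinatewise nondecreasing. Moving mass downward in the order $\boldsymbol\pi_i$ cannot raise its conditional mean. So $\varphi_i$, evaluated along the trajectory, is a $\widetilde{\mathbb P}$-supermartingale, and $\widetilde{\mathbb P}(\mathcal U)\le P_1^n(\mathcal U)$.

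We finish with a change of measure of the kind used for adaptive discrimination [15]. Both $\log(d\mathbb Q/d\widetilde{\mathbb P})$ and $\log(d\mathbb Q/dP_2^n)$ are sums of $n$ bounded terms, whose conditional $\mathbb Q$-means are at most $\mathscr E^\star-\eta$. With $\mathbb Q$-probability tending to 1, both sums are at most $n(\mathscr E^\star-\eta)+n^{2/3}$. One of $\mathcal U$ and $\mathcal U^c$ has $\mathbb Q$-probability at least $1/2$. Therefore

$$\max\{P_1^n(\mathcal U),P_2^n(\mathcal U^c)\}\ge e^{-n(\mathscr E^\star-\eta)-o(n)}.$$

These events are errors under hypotheses 1 and 2, respectively. ■

### D. Finite Precision, Continuous Data, and Arithmetic Pooling

The precision required by Theorem 1 grows with time. A fixed precision suffices to come arbitrarily close to the optimum. Below, arithmetic pooling means $\boldsymbol\mu_{k,i}=\sum_\ell a_{\ell k}\boldsymbol\psi_{\ell,i}$.

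**Theorem 4 (Robust Periodic Rules).** *Consider Assumptions 1 and 3. Let the data be i.i.d. over time, with known, mutually absolutely continuous joint laws $P_\theta$ on $\prod_k\mathbb R^{d_k}$. For every $\varepsilon\in(0,1]$ and $\eta>0$, there is a smooth rule, periodic in time, with*

$$K_i\le1+\varepsilon,\qquad B_i\le\sqrt d,\qquad\mathscr E_+\ge\mathscr E^\star-\eta.$$

*The guarantee persists when every pooled log-belief is perturbed by at most some fixed $\nu_0>0$. It also persists under arithmetic pooling. Under geometric pooling the rule can be made time-invariant, with possibly larger but still bounded sensitivity and steps.*

*Proof:* Quantize each agent's observation, using increasingly fine finite partitions that generate the Borel sets. The quantized joint likelihood ratios converge in $L^1$ by the martingale convergence theorem. Their moments of order $s\in(0,1)$ therefore converge too. So some quantizer lowers each Chernoff information by less than $\eta/2$. The quantized laws satisfy Assumption 2.

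Let $\lambda(\xi)\in\mathbb R^d$ be their centered log-likelihood vector, and let $\Lambda>0$ bound its norm. Repeat the block of Lemma 1 with $b=1$, where $g(\tau)$ is a nearest lattice point to $\frac G{\Lambda R}\sum_\xi\tau(\xi)\lambda(\xi)$. Under perturbations of size at most $\nu$,

$$\Big|\frac{\Lambda R}G\boldsymbol x_{k,i}-\sum_{t\le i}\lambda(\boldsymbol\xi_t)\Big|\le\Lambda\Big(\frac{\sqrt d}G+\frac{T-R}T\Big)i+O(1).$$

For fixed $G$, we have $T-R=O(\log R)$. Choose $G$ and then $R$ so that the coefficient of $i$ is at most $\eta/4$. For small $\delta$ and large $i$, an error implies that the quantized log-likelihood ratio of $\theta_0$ against some $\theta$ is at most $\eta i/2$. The Chernoff bound gives $\mathscr E_+\ge\mathscr E^\star-\eta$.

For arithmetic pooling, suppose that the vectors $y_\ell$ differ by at most $\omega$. For each $\theta$, the numbers $\log\psi_\ell(\theta)$ then lie in an interval of length $2\omega$. Jensen's inequality and Hoeffding's lemma give

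$$0\le\log\sum_\ell a_{\ell k}\psi_\ell(\theta)-\sum_\ell a_{\ell k}\log\psi_\ell(\theta)\le\omega^2/2.$$

So arithmetic pooling is geometric pooling with a perturbation of norm at most $\sqrt M\omega^2/2$. Since $\omega=\varepsilon R^{-\chi-2}$ and $T\le2R$, this is at most $\nu/2$ for large $R$. Lemma 1(b) applies by induction on time, with $\nu_0=\nu/2$.

For time invariance, use Lemma 1(c). Modulo $\mathbb Z^d$, the unperturbed states of agent $k$ at phase $t\in\{0,\dots,T-1\}$ form a finite set $\mathcal A_{k,t}$. Choose offsets $o_t$, with $o_0=o_T=0$, such that for each $k$ the sets $\mathcal A_{k,t}+o_t+\mathbb Z^d$ are pairwise disjoint. Generic offsets have this property. Define

$$F_k(x+o_t,\xi)=F_{k,t+1}(x,\xi)+o_{t+1},\qquad x\in\mathcal A_{k,t}+\mathbb Z^d.$$

Extend this map so that it is constant near each of these points and has a smooth periodic displacement. Common offsets pass unchanged through (1), so the trajectories change only by a bounded amount. Local constancy gives a positive tolerance to perturbations. ■

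## IV. Illustrative Examples

### A. Independent and Duplicated Data

With independent agents, the joint log-likelihood ratio is the sum of the local ones. With independent clusters of identical observations, it is the sum over one representative per cluster. The two scenarios of [1] are therefore both additive, which explains why updates of sensitivity 1 succeed in each. Corollary 1 shows that, for two hypotheses, additivity is also necessary for such updates to reach $\mathscr E_+=\mathscr E^\star$ with subpolynomial steps.

### B. Information Carried Only by the Dependence

Let $N\ge2$ agents observe bits. Their sum is even with probability $0.9$ under hypothesis 1, and with probability $0.1$ under hypothesis 2. Given the parity, the bits are uniform. Any $N-1$ agents see independent fair bits under both hypotheses. Hence

$$Z=0,\qquad\mathscr E^\star=-\log0.6\approx0.51.$$

Traditional social learning and NB² never move from the initial belief. Every rule with $K_i\le1$ and bounded steps has $\mathscr E_+=0$. Order-preserving rules are suboptimal, because the likelihood ratio alternates along every path in the cube. Yet on every network satisfying Assumption 1, a rule with $K_i\le1+i^{-1/2}$ gives all agents the exponent $\mathscr E^\star$.

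The gap survives when the marginals are informative. If the two laws are perturbed slightly, the unperturbed laws remain feasible in (10). So $Z$ stays near 0, while $\mathscr E^\star$ stays near $0.51$.

The mechanism is easy to see for two agents with equal weights, when sensitivity is not restricted. Let

$$F_k(x,\xi)=\phi(x)+\xi/2,\qquad\xi\in\{0,1\},$$

where $\phi$ is piecewise linear, with $\phi(n)=\phi(n+\frac12)=n-1$ and $\phi(n+\frac14)=n+1$ for all integers $n$. The fractional part of the pooled state is $(\xi_1+\xi_2)/4$. Up to a bounded error, the state then equals the number of disagreements minus the number of agreements, which is the Bayesian statistic. This rule has sensitivity 8. Lemma 1 obtains the same effect on a general network with sensitivity close to 1.

## V. Conclusion

For finite-alphabet data, neither geometric pooling nor the restriction to a single stored belief costs anything in error exponent, whatever the dependence across agents. The loss comes from the local update. For non-additive likelihood ratios, and rules with subpolynomial steps and confident beliefs, it can be removed exactly when the permitted sensitivity exceeds that of Bayes' rule by an amount of larger order than $(\log i)/i$.

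The rules constructed here establish a limit and are not proposed as practical algorithms. They are designed with knowledge of $A$, they encode data symbols in the beliefs, and their constants grow quickly with $N$. Two questions remain open: the exact exponent when $\varepsilon_i\sim c(\log i)/i$ with $0<c<\infty$, and the least sensitivity needed by a time-invariant rule.
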